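# Balanced Seriation: Ordering Recovery with the Fewest Queries per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

In active seriation, a learner orders $n$ items by querying noisy entries of a permuted Robinson matrix. Existing guarantees bound the total number of queries. We ask how many queries the most heavily used item must take part in. For matrices with minimal gap $\Delta$ and $\sigma$-sub-Gaussian noise, we show that the answer is
$$\sqrt{\ln n}+\frac{\sigma^2}{\Delta^2}\ln n$$
up to absolute constants, at every noise level. The upper bound is attained by a polynomial-time algorithm that knows neither $\Delta$ nor $\sigma$. It measures each item against only $O(\sqrt{\ln n})$ distinct partners, and this number cannot be reduced even without noise. Adaptivity and randomization are both needed: in the noiseless case, the answer is of order $\sqrt n$ for non-adaptive algorithms and $\ln n/\ln\ln n$ for deterministic ones.

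## 1 Introduction

Seriation arranges items on a line so that similar items are close together. It goes back to the dating of archaeological deposits (Robinson, 1951). Cheshire and Issartel (2026) recently introduced an active version, in which the learner chooses the similarities to measure. For $\Delta\le\sigma$, they proved that order $\sigma^2n\ln n/\Delta^2$ queries are necessary and sufficient, and they interpreted this rate through the number of observations per item.

That number is only an average. Their algorithm, ASII, tests each new item against both ends of the current list. Once the true end items have been inserted, they take part in every later insertion, so one item can absorb a constant fraction of the entire budget. This matters when a measurement uses up part of a specimen, or when an item can only be handled a limited number of times. We therefore ask how small the *largest* number of queries per item can be.

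**Problem setup.** The similarities form an unknown symmetric matrix. Along the latent ordering, each step away from an item lowers the similarity to it by at least $\Delta$. The learner sequentially selects pairs and observes their similarities with noise. The *load* of an algorithm is the maximum number of queries involving a single item. We seek the smallest load that permits exact recovery with high probability.

**Contribution.** We show that the optimal load is of order $\sqrt{\ln n}+(\sigma/\Delta)^2\ln n$. It is attained by a new procedure, *Balanced Seriation by Tournament Search* (BSTS). For $\Delta\le\sigma$, BSTS has the optimal total budget of ASII, with a load smaller by a factor of order $n$.

The term $\sqrt{\ln n}$ is combinatorial. Sorting by comparisons needs load of order $\ln n$. Even if every item ranks all of its $L$ partners, it supplies only about $L\ln L$ bits, which suggests a barrier at $\ln n/\ln\ln n$. BSTS goes below this barrier by comparing the similarities of *disjoint* pairs, which the Robinson property organizes into a tournament. A matching lower bound, built on a random binary tree, shows that no further gain is possible.

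We also determine the optimal load of two restricted classes of algorithms. Without noise, the results are as follows.

| Algorithms | Optimal load |
|---|---|
| non-adaptive | $\Theta(\sqrt n)$ |
| adaptive, deterministic | $\Theta(\ln n/\ln\ln n)$ |
| adaptive, randomized | $\Theta(\sqrt{\ln n})$ |

### 1.1 Related work

**Seriation.** Most work starts from a fully observed matrix, either exact (Atkins et al., 1998) or noisy (Issartel et al., 2024), and so has load $n-1$. For strict noiseless instances, a compatible order can be found without reading the whole matrix (Carmona et al., 2023). The closest work is Cheshire and Issartel (2026). We use their model and their three-item test, and the noise term of our lower bound follows from their theorem. We know of no earlier study of the load in seriation.

**Fragile complexity.** Afshani et al. (2019) introduced the load of comparison algorithms under this name. They note that sorting has load $\Theta(\ln n)$, and they show that finding the minimum needs $\Omega(\ln n/\ln\ln n)$ even with randomization. Our deterministic lower bound adapts their adversary for the minimum. Our deterministic upper bound uses the sorting networks of Chvátal (1992).

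**Techniques.** BSTS locates items within a sorted random sample, as in parallel sorting (Reischuk, 1985). Its polynomially shrinking windows follow exponential search trees (Andersson, 1996). It balances search trees by multiplicative weights (Arora et al., 2012), combined with the usual proof of the dyadic Carleson embedding inequality. Comparisons that fail only on close items were studied by Ajtai et al. (2016). Our lower bounds start with a standard Ramsey reduction (Yao, 1981; Moran et al., 1985).

## 2 Balanced Seriation: Problem Setup

### 2.1 Similarity matrix and ordering

Let $\pi$ be a permutation of $[n]$. Write $x\prec y$ if $\pi_x<\pi_y$, and put $d(x,y)=|\pi_x-\pi_y|$. A symmetric matrix $M$ belongs to $\mathcal M_\Delta$, with ordering $\pi$, if
$$M_{xz}\le \min(M_{xy},M_{yz})-\Delta\qquad\text{whenever }x\prec y\prec z. \tag{1}$$
This is the minimal gap condition of Cheshire and Issartel (2026) in the form used in their analysis, with the boundary rows included. Summing (1) over consecutive items gives
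$$M_{xy}-M_{ab}\ge\Delta\,\big(d(a,x)+d(y,b)\big)\qquad\text{whenever }a\preceq x\prec y\preceq b. \tag{2}$$

By (1), the least similar pair among three items consists of the two outer ones. This *three-item test* identifies the middle item whenever the three similarities are known with error less than $\Delta/2$.

### 2.2 Active observation model

At each step, the algorithm selects a pair $\{x,y\}$ of distinct items and observes $M_{xy}+\xi$. Conditionally on the past, $\xi$ is centered and $\sigma$-sub-Gaussian. We allow $\sigma=0$. Algorithms may be randomized, and they start with no information on $\pi$. An algorithm is *non-adaptive* if its queries do not depend on the observations.

Two items are *partners* if their pair has been queried. An algorithm has *load at most $L$* if, whatever it observes, no item occurs in more than $L$ queries, counting repetitions.

### 2.3 Error probability and optimal load

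Let $p_M$ be the probability that the output is neither $\pi$ nor its reverse. The *optimal load* $L^\star$ is the least $L$ for which some algorithm of load at most $L$ has $p_M\le n^{-2}$, for all $M\in\mathcal M_\Delta$ and all noise distributions as above. Constants in $O(\cdot)$ and $\asymp$ are absolute.

## 3 Seriation procedure

BSTS processes random batches of doubling sizes. Each sorted batch serves as a *scaffold* for sorting the next one, and the last scaffold is used to sort all items. Every item takes part in at most three of these merges. We describe here the four ideas behind a merge, and give the full procedure in Appendix A.

**(i) Shared references.** Suppose that a reference item $y$ is known to lie on one side of the region being searched. After measuring $\{x,y\}$ once, we can compare $x$ with a scaffold item $c$ by measuring only $\{c,y\}$. We call this a *probe*. If the reference is changed every $r$ probes, then $r^2$ probes cost $O(r)$ measurements to $x$ and to each reference.

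With $r\asymp\sqrt{\ln n}$, a whole binary search is thus affordable for $x$. It is not affordable for the scaffold, whose items would be probed about $\ln n$ times on average.

**(ii) A tournament on segments.** Cut the scaffold into segments. For segments $i<j$, let $\alpha$ be the similarity of their left ends and $\beta$ that of their right ends. Suppose $\alpha\le\beta$, and take $c$ in segment $j$. By (2), $M_{xc}<\alpha$ if $x$ precedes segment $i$, while $M_{xc}>\beta$ if $x$ lies between segment $i$ and $c$. The value $M_{xc}$ therefore places $x$ relative to segment $i$ *without any new query in that segment*. We write $j\to i$.

If $\alpha>\beta$, the mirror argument gives $i\to j$. The arrows form a tournament, so many segments point to a constant fraction of the others. One measurement of $\{x,c\}$, which we call a *jump*, compares $x$ with all of these at once.

**(iii) Balanced search trees.** We make a jump at every $r$-th step of the search. The longest search still has $O(r^2)$ steps, but the average one has only $O(r)$. A suitable distribution over search trees spreads this average cost evenly over the scaffold.

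**(iv) Local sorting.** The search stops at windows of polylogarithmic size. A small sorting network and a final averaging step complete the ordering.

## 4 Performance analysis

### 4.1 Upper bound for BSTS

**Theorem 4.1 (Upper bound).** *There is an absolute constant $\kappa_0$ such that the following holds for $n\ge3$. Suppose*
$$L\ge\kappa_0\Big(\sqrt{\ln n}+\frac{\sigma^2}{\Delta^2}\ln n\Big).$$
*Then BSTS, given only $n$ and $L$, has load at most $L$ and satisfies $p_M\le n^{-2}$ for all $M\in\mathcal M_\Delta$. It runs in time polynomial in $n$ and $L$, and every item has $O(\sqrt{\ln n})$ partners.*

The proof is in Appendix B. Noise increases the number of repetitions of each pair, but it does not affect the bound on the number of partners.

### 4.2 Minimax optimal load

The next result shows that repetitions cannot make up for having fewer partners. It is proved in Appendix C.

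**Theorem 4.2 (Lower bound).** *There is a sequence $\varepsilon_n\to0$ such that the following holds. Let $\Delta>0$, and let the noise be Gaussian with any variance $\sigma^2\ge0$. If an algorithm gives every item at most $0.4\sqrt{\ln n}$ partners, then $p_M\ge1-\varepsilon_n$ for some $M\in\mathcal M_\Delta$.*

Cheshire and Issartel (2026, Proposition E.1) prove the following for $n\ge9$ and Gaussian noise. Any algorithm making at most $\sigma^2n\ln n/(64\Delta^2)$ queries fails with probability at least $1/2$ on some permutation of the matrix $\Delta(n-|i-j|)$. This matrix satisfies (1), and load $L$ allows at most $nL/2$ queries. Hence $L^\star\ge\sigma^2\ln n/(32\Delta^2)$. Together with the two theorems, and with $L^\star\ge1$ for bounded $n$, this gives our main conclusion.

**Corollary 4.3 (Optimal load).** *For all $n\ge9$, $\Delta>0$ and $\sigma\ge0$,*
$$L^\star\asymp\sqrt{\ln n}+\frac{\sigma^2}{\Delta^2}\ln n .$$

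### 4.3 Adaptivity and randomization

**Theorem 4.4 (Restricted algorithms).** *Let $\sigma=0$ and $n\to\infty$. Over $\mathcal M_\Delta$:*

1. *the least load of a non-adaptive algorithm with error probability at most $1/4$ is $\Theta(\sqrt n)$;*
2. *the least load of a deterministic algorithm that always succeeds is $\Theta(\ln n/\ln\ln n)$.*

The proof is in Appendix D.

## 5 Discussion

**Noise regimes.** The two terms in Corollary 4.3 cross at $\Delta^2/\sigma^2\asymp\sqrt{\ln n}$. At lower signal-to-noise ratios, the optimal total budget can be shared equally among the items, up to a constant factor. At higher ratios, the load stays at order $\sqrt{\ln n}$, however accurate the measurements become.

**Gain from active learning.** On $\mathcal M_\Delta$ with $\Delta\le\sigma$, adaptivity does not change the order of the total budget. Indeed, two fixed rows known with error less than $\Delta/2$ determine the ordering, by the elementary rule in Appendix D.1. The load behaves differently. For Gaussian noise with $\sigma=\Delta$, it is of order $\ln n$ with adaptivity. Without adaptivity it is at least of order $\sqrt n$, since adding noise cannot help.

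**Limitations and future directions.** Our constants are large, and we make no claim of practical efficiency. The hard matrices of Theorem 4.2 come from Ramsey's theorem, so their entries are very large compared with $\Delta$. We do not know whether the bound persists when this ratio is polynomial in $n$. We also leave open the optimal load for error probabilities that decay faster than any power of $n$.

## A Algorithmic details

**Notation.** Put $\ell=\lceil\sqrt{\ln n}\rceil$, and let $\kappa_1$ be a large absolute constant. A *measurement* of a pair is the average of $N=\lfloor L/(\kappa_1\ell)\rfloor$ queries. A *precise measurement* is the average of $\ell$ measurements.

The procedure stops with an arbitrary output if an item is about to exceed $\kappa_1\ell$ measurements. The bounds on the load and on the number of partners therefore always hold.

If $n$ is below an absolute constant $n_0$, we measure all pairs precisely and apply the three-item test to all triples. From now on $n\ge n_0$, and inequalities that need $n$ to be large are used without comment.

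**Main procedure.** Let $2^K\le n<2^{K+1}$.

1. Draw uniformly random disjoint sets $S_2,\dots,S_{K-1}$ with $|S_j|=2^j$.
2. Order $S_2$ by precise measurements and three-item tests. This fixes the orientation.
3. For $j=2,\dots,K-2$, run Merge$(S_j,S_{j+1})$ and keep the resulting order of $S_{j+1}$.
4. Output Merge$(S_{K-1},[n]\setminus S_{K-1})$.

The subroutine Merge$(S,X)$ receives a sorted scaffold $S$, whose size $m\ge4$ is a power of two, and a set $X$ with $|X|\le3m$. It sorts $S\cup X$ in four steps.

### Step 1: Types and sessions

Let $Q_1,\dots,Q_4$ be the successive quarters of $S$. Test each $x\in X$ against some $a\in Q_2$ and $b\in Q_3$, using precise measurements and taking $a,b$ in rotation. Give $x$ the type *left*, *middle* or *right* according as it lies before $a$, between $a$ and $b$, or after $b$. The items of $Q_1$ have type left, those of $Q_4$ have type right, and the other scaffold items have type middle.

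Later comparisons take place in *sessions*, which are run one after another. A session chooses references $y\in Q_1$ and $y'\in Q_4$, each with the fewest measurements as a reference so far in its quarter. To *enter* an item $z$ means to measure $\{y,z\}$ unless $z$ has type left, and to measure $\{y',z\}$ unless $z$ has type right.

Two entered items are compared as follows. If their types are left and right, the types decide. Otherwise they share a reference, and the item with the larger measurement is declared nearer to it.

### Step 2: Tournament search

A run $W$ of consecutive scaffold items *covers* $x\in X$ if $x$ follows all scaffold items before $W$ and precedes all scaffold items after $W$.

Set $s_0=m$ and $s_{t+1}=2^{\lceil(2/3)\log_2s_t\rceil}$. Cut $S$ into runs of $s_t$ items, called *$t$-segments*. A *$t$-window* is one $t$-segment or the union of two consecutive ones. Initially every $x\in X$ holds the window $S$. Stage $t$ replaces each $t$-window held by an item with a $(t+1)$-window. The stages are run while $s_t>\ln^3n$.

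Fix a stage $t$ and a $t$-window $W$. Put $s=s_{t+1}$ and $r=r_t=\lceil\sqrt{\ln s_t}\rceil$. Number the $(t+1)$-segments of $W$ from $1$ to $k$. Then
$$\ln^2n\le s\le s_t^{3/4},\qquad k\le2\sqrt s\le s/8,\qquad 2\le r\le\ell. \tag{3}$$
Let $A_i$, $C_i$ and $B_i$ be the first, fourth and last eighths of segment $i$.

**Tournament.** For each $i<j$, choose $a\in A_i$, $a'\in A_j$, $b\in B_i$ and $b'\in B_j$. By (3), this can be done without using an item twice. Let $\alpha$ and $\beta$ be measurements of $\{a,a'\}$ and $\{b,b'\}$. Set $j\to i$ if $\alpha\le\beta$, and $i\to j$ otherwise. Record $\theta_{ij}=\theta_{ji}=\min(\alpha,\beta)$.

**Probe of $x$ at $j$.** Take the next item $c\in C_j$ in rotation, and enter it in a session where $x$ has been entered. Compare $x$ with $c$, and report "before $j$" or "after $j$".

**Jump of $x$ at $j$.** Make a probe at $j$, and then take a measurement $v$ of $\{x,c\}$. For every $i$ with $j\to i$, issue a report:

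- If the probe says "before $j$", report "before $i$" when $i>j$ or $v<\theta_{ij}$. Otherwise report "after $i$".
- If the probe says "after $j$", report "after $i$" when $i<j$ or $v<\theta_{ij}$. Otherwise report "before $i$".

**Search trees.** A node is a pair $(i,i')$ with $0\le i<i'\le k+1$. We associate with it the interval $J=\{i+1,\dots,i'-1\}$, and call $|J|$ its size. The root is $(0,k+1)$, and the leaves are the nodes of size zero.

Each internal node has a *pivot* $p\in J$. Internal nodes at depths $r-1,2r-1,\dots$ are jump nodes, and the others are probe nodes. Put
$$P=\{p\}\ \text{ at a probe node},\qquad P=\{p\}\cup\{j\in J:p\to j\}\ \text{ at a jump node}.$$
The children are the pairs of consecutive elements of $\{i\}\cup P\cup\{i'\}$.

A pivot is *admissible* at a probe node if both children have size at most $3|J|/4$. It is admissible at a jump node if $|P|\ge|J|/4$. A tree is admissible if all its pivots are.

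**Search.** Compute the list of trees given by Proposition B.2. Each $x$ holding $W$ independently draws a uniform tree from this list and descends it. At each internal node, it makes the prescribed probe or jump at the pivot. It then moves to a child $(j,j')$ with reports "after $j$" and "before $j'$". Such a child exists, since we regard "after $0$" and "before $k+1$" as reported.

The item $x$ enters a new session at the root and after every $r$ nodes. At a leaf $(i,i+1)$, its new window consists of those of the segments $i,i+1$ that lie in $W$.

### Step 3: Sorting network

The *score* of a scaffold item is its rank in $S$. The score of $x\in X$ is the rank in $S$ of the first item of its final window. List $S\cup X$ by increasing score, and put $D=\lceil40\ln^3n\rceil$.

Apply the odd–even network of Batcher (1968) to consecutive blocks of $4D$ positions. Then apply it again with the block boundaries shifted by $2D$. Blocks are truncated at the ends of the list. Each comparator opens a session for its two items and puts the one declared first in the earlier position. The total depth is $O((\ln\ln n)^2)$.

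### Step 4: Averaging

For every block of positions $(j\ell,(j+2)\ell]$, $j\ge0$, run $\ell$ sessions and enter the whole block in each. Compare two items of the block as in Step 1, using the averages of their $\ell$ measurements on a common side. Items that share no block keep their order from Step 3. Output the order given by these comparisons, or an arbitrary order if they are inconsistent.

## B Proof of Theorem 4.1 (Upper Bound)

For $\kappa_0$ large enough, $N\ge\max(1,100\ell\sigma^2/\Delta^2)$. The error of a measurement is then sub-Gaussian with variance proxy at most $\Delta^2/(100\ell)$. Put $u=\sqrt\ell$, and let $\mathcal E$ be the event that:

- every measurement has error less than $u\Delta/2$;
- every precise measurement, and every average in Step 4, has error less than $\Delta/2$.

There are $O(n\ell)$ conditions, each failing with probability at most $2e^{-12.5\ell^2}\le2n^{-12}$. Hence $\mathbb P(\mathcal E^c)\le n^{-10}$.

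Suppose that $\mathcal E$ holds and the scaffold is correctly sorted. Then all tests in Step 1 are correct. Items of type left precede those of type right. Items not of type left follow $Q_1$, and items not of type right precede $Q_4$. By (2),
$$\text{a session compares }z\text{ and }z'\text{ correctly whenever }d(z,z')\ge u. \tag{4}$$

Next, let $\mathcal D$ be the event that, in every merge, any $w\ge200\ln n$ consecutive items of $S\cup X$ include at least $w/8$ items of $S$. Given $S\cup X$, the scaffold is a uniform subset of density at least $1/4$. Hoeffding's inequality for sampling without replacement bounds the failure probability of one such stretch by $e^{-w/32}\le n^{-6.25}$. Thus $\mathbb P(\mathcal D^c)\le n^{-4}$. On $\mathcal D$,
$$\text{a stretch of }S\cup X\text{ with }q\text{ scaffold items has at most }8q+200\ln n\text{ items.} \tag{5}$$
In particular, a run of $q\ge\ln^2n$ scaffold items covers at most $9q$ items.

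The proof rests on two propositions, established in Sections B.2 and B.3. Call the report "before $i$" *valid* unless $x$ follows the whole of segment $i$. Call "after $i$" valid unless $x$ precedes the whole of segment $i$.

**Proposition B.1 (Validity).** *On $\mathcal E$, if the scaffold is correctly sorted, all reports of probes and jumps are valid.*

In a search tree $\mathcal T$, each $i\in[k]$ is the pivot of at most one node. Let $\gamma_{\mathcal T}(i)$ be the size of that node, or $0$ if there is none.

**Proposition B.2 (Balanced trees).** *For any tournament on $[k]$ and any $r\ge2$, one can compute in polynomial time admissible trees $\mathcal T_1,\dots,\mathcal T_{k^2}$ such that*
$$\frac1{k^2}\sum_{j=1}^{k^2}\gamma_{\mathcal T_j}(i)\le13r\qquad\text{for all }i\in[k].$$

### B.1 Proof of Theorem 4.1

We work on $\mathcal E\cap\mathcal D$. The set $S_2$ is correctly sorted for one of the two orientations of $\pi$, which we fix. By induction, it suffices to analyze a merge whose scaffold is correctly sorted.

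*Correctness of Step 2.* Suppose that $W$ covers $x$. By Proposition B.1, if $x$ reaches the node $(i,i')$, then it is covered by the union of those segments $i,\dots,i'$ that lie in $W$. Applied at the leaves, this shows that every item always holds a window covering it. The final windows have at most $2\ln^3n$ items.

*Correctness of Step 3.* The score of $z$ differs by at most $2\ln^3n$ from the number of scaffold items $\preceq z$. If two items are listed in the wrong order, the stretch from one to the other thus contains at most $4\ln^3n+1$ scaffold items. By (5), it has at most $D$ items. So every item starts within $D$ positions of its true rank in $S\cup X$.

With exact comparisons, the network sorts this list. To see this, fix $j$, and replace ranks at most $j$ by $0$ and the other ranks by $1$. Positions up to $j-D$ hold zeros, and positions after $j+D$ hold ones. Every comparator preserves these two properties. The remaining positions lie in a single block of one of the two passes, so the binary sequence is sorted after that pass and stays sorted. This holds for every $j$.

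By (4), the ranks output by an actual comparator are within $u$ of the minimum and maximum of its input ranks. The maps $\min$ and $\max$ are $1$-Lipschitz for the supremum norm. Each layer therefore increases the distance to the exact execution by at most $u$. After Step 3, every item is within $O(u(\ln\ln n)^2)\le\ell/2$ positions of its true rank.

*Correctness of Step 4.* Items more than $\ell$ positions apart are now correctly ordered. Any other two items share a block. Either their types decide their order, or they have the same $\ell$ references on a known side. In the second case, (1) shows that their true average similarities differ by at least $\Delta$, with the right sign. On $\mathcal E$ they are compared correctly, so the merge succeeds.

It remains to show that the stopping rule is not triggered. We prove that a merge uses each item in $O(\ell)$ measurements, leaving uses as a session reference until last.

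*Load of Steps 1, 3 and 4.* In Step 1, each item takes part in $O(1)$ precise measurements. In Steps 3 and 4, each item enters $O(\ell)$ sessions.

*Load of Step 2.* Fix a stage and a window. A path in an admissible tree has at most $1+\log_{4/3}k=O(r^2)$ probe nodes, and hence $O(r)$ jump nodes. So a searching item makes $O(r)$ jumps and enters $O(r)$ sessions. Building the tournament uses each scaffold item at most once.

Now fix a segment $i$. In a tree $\mathcal T$, an item can visit the node with pivot $i$ only if it is covered by a given run of at most $\gamma_{\mathcal T}(i)+2\le3\gamma_{\mathcal T}(i)$ segments. This run covers at most $27s\,\gamma_{\mathcal T}(i)$ items.

For each $x$ holding the window, let $\zeta_x$ indicate that the tree drawn by $x$ has such a node and that its run covers $x$. Condition on everything that happened before the trees were drawn. The $\zeta_x$ are then independent, and Proposition B.2 gives
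$$\mathbb E\sum_x\zeta_x\le27s\cdot13r=351rs.$$
By Chernoff's bound, the sum exceeds $702rs$ with probability at most $e^{-117rs}\le e^{-\ln^2n}$. A union bound excludes this for all merges, stages, windows and segments, except with probability $n^{-4}$.

Thus $C_i$ is used $O(rs)$ times. Its $s/8$ items are taken in rotation, so each receives $O(r)$ measurements. A scaffold item lies in at most three windows of a stage. Finally, (3) gives $\ln s_t\le(3/4)^t\ln n$, so $\sum_tr_t=O(\ell)$.

*Load of the references.* By the preceding bounds, the sessions of a merge have $O(m\ell)$ entries in total. Each session has at most $2\ell$ entries. When a reference is chosen, it is the least used of $m/4$ items, so it has served in $O(\ell)$ measurements. The session adds at most $2\ell$ more.

*Conclusion.* Every item is in at most three merges, so for $\kappa_1$ large enough the procedure does not stop early. The failure probability is at most $n^{-10}+2n^{-4}\le n^{-2}$. All steps take polynomial time. ∎

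### B.2 Proof of Proposition B.1

By (3), any $c\in C_j$ is at distance more than $u$ from all of $A_j\cup B_j$. Suppose that the probe reports "before $j$". By (4), either $x\prec c$ or $d(x,c)<u$, so $x$ precedes all of $B_j$. The reports "before $i$" for $i\ge j$ are therefore valid.

Now take $i<j$ with $j\to i$, and let $a,a',b,b'$ be the items used for this pair of segments. Here $\theta_{ij}=\alpha\le\beta$.

- If $x$ precedes segment $i$, then $x\prec a\prec a'\prec c$. By (2), $M_{aa'}-M_{xc}\ge\Delta\,d(a',c)\ge u\Delta$. Hence $v<\alpha$, and the report is "before $i$".
- If $x$ follows segment $i$, then both $x$ and $c$ lie between $b$ and $b'$. By (2), $M_{xc}-M_{bb'}\ge\Delta\min(d(b,c),d(c,b'))\ge u\Delta$. Hence $v>\beta$, and the report is "after $i$".

In the remaining case, both reports are valid.

If the probe reports "after $j$", we apply the mirror argument. It exchanges the sets $A$ with the sets $B$, and $\alpha$ with $\beta$. The inequality it requires holds, because $j\to i$ with $j<i$ means $\theta_{ij}=\beta<\alpha$. ∎

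### B.3 Proof of Proposition B.2

**Lemma B.3.** *At every internal node, at least half of the elements of $J$ are admissible pivots. In an admissible tree, the sizes of a node $J$ and of all its descendants sum to at most $4r|J|$.*

*Proof.* At a probe node, fewer than $|J|/4$ pivots are excluded at each end of $J$. At a jump node, suppose that $f\ge1$ pivots are inadmissible. One of them points to at least $(f-1)/2$ of the others. Hence $(f+1)/2<|J|/4$, and $f<|J|/2$.

For the second claim, consider the total size of the descendants of $J$ at a given depth. It never increases with the depth, and it loses at least a quarter of its value at each jump depth. The sum is thus at most $r|J|\sum_{j\ge0}(3/4)^j=4r|J|$. ∎

**Lemma B.4.** *Given weights $\nu:[k]\to(0,\infty)$, build $\mathcal T$ by always choosing an admissible pivot of least weight. Then*
$$\sum_i\nu(i)\gamma_{\mathcal T}(i)\le8r\sum_i\nu(i).$$

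*Proof.* Fix $\lambda>0$, and let $F_\lambda$ be the set of nodes whose pivot has weight greater than $\lambda$. If $J\in F_\lambda$, then all its admissible pivots have weight greater than $\lambda$, and these form at least half of $J$. The nodes of $F_\lambda$ with no proper ancestor in $F_\lambda$ have disjoint intervals. Applying Lemma B.3 to them gives
$$\sum_{J\in F_\lambda}|J|\le8r\,\#\{i:\nu(i)>\lambda\}.$$
Integrating over $\lambda>0$ proves the lemma. ∎

To prove the proposition, start from $\nu_0\equiv1$. Let $\mathcal T_j$ be the tree of Lemma B.4 for $\nu_{j-1}$, and set
$$\nu_j(i)=\nu_{j-1}(i)\big(1+\gamma_{\mathcal T_j}(i)/k\big).$$
Each step multiplies the total weight by at most $1+8r/k$. Since $1+z\ge2^z$ on $[0,1]$, after $k^2$ steps every $i$ satisfies
$$2^{\sum_j\gamma_{\mathcal T_j}(i)/k}\le\nu_{k^2}(i)\le k\,e^{8rk}.$$
The average of $\gamma_{\mathcal T_j}(i)$ is therefore at most $(8r+1)/\ln2\le13r$. ∎

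## C Proof of Theorem 4.2 (Lower Bound)

An algorithm with exact observations can simulate Gaussian noise. We may therefore assume that $\sigma=0$, that no pair is queried twice, and that the load is at most $L=\lfloor0.4\sqrt{\ln n}\rfloor$.

### C.1 Reduction to ordinal algorithms

A *Robinson ranking* for $\pi$ is a linear order on pairs in which $\{x,z\}$ is larger than both $\{x,y\}$ and $\{y,z\}$ whenever $x\prec y\prec z$. An *ordinal* algorithm observes only the restriction of this ranking to the pairs it has queried.

**Lemma C.1.** *Fix $n$, $\Delta>0$, $\varepsilon>0$ and a noiseless algorithm $A$. There is an ordinal algorithm $A'$ with the same load bound and the following property. For every Robinson ranking for $\pi$, there is $M\in\mathcal M_\Delta$ with ordering $\pi$ such that the outputs of $A'$ on the ranking and of $A$ on $M$ are within $\varepsilon$ in total variation. If $A$ is deterministic or non-adaptive, so is $A'$.*

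*Proof.* Describe $A$ by the law of its next action given the history. An action is a query or an output, so there are finitely many. Put $n'=\binom n2$ and fix $\eta>0$.

For $j\le n'$, colour each $j$-element subset $U$ of $\Delta\mathbb N$ as follows. Consider every sequence of $j$ distinct pairs, and every order pattern in which the values of $U$ can be assigned to them. For each, record the probabilities of the next actions, rounded down to multiples of $\eta$. There are finitely many colours. The infinite Ramsey theorem, applied for $j=1,\dots,n'$ in turn, gives an infinite set $H\subset\Delta\mathbb N$ on which the colour depends only on $j$.

After $j$ queries, let $A'$ act as $A$ would on the $j$ smallest elements of $H$, assigned in decreasing order along the observed ranking. Define $M$ by assigning the $n'$ smallest elements of $H$ in decreasing order along the full ranking. Then $M$ satisfies (1).

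As long as the two algorithms have made the same queries, the probabilities of each next action differ by at most $\eta$. A run has at most $n'+1$ actions, so the lemma follows for $\eta$ small enough. ∎

It now suffices to show that every ordinal algorithm of load at most $L$ succeeds with probability $o(1)$ on some Robinson ranking.

### C.2 A random instance

Let $h=\lfloor\frac13\log_2n\rfloor$, and consider the complete binary tree of depth $h$. Encode a node $v$ of depth $|v|=t$ by a word $(\epsilon_1,\dots,\epsilon_t,0)$ with $\epsilon_i\in\{-1,1\}$. Order the nodes lexicographically. Every subtree is then an interval, and the deepest common ancestor of two nodes lies weakly between them.

Give the items independent nodes $\omega_x$ with
$$\mathbb P(\omega_x=v)=4^{-|v|}/Z,\qquad Z=\sum_{t=0}^h2^{-t}<2.$$
Thus $\mathbb P(|\omega_x|=t)=2^{-t}/Z$. The ordering $\pi$ sorts the items by their nodes, with ties broken by their labels in $[n]$.

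For $x\prec y$, put $t=\min(|\omega_x|,|\omega_y|)$ and define
$$\operatorname{key}(x,y)=\big(-\omega_x(1),\,\omega_y(1),\,\dots,\,-\omega_x(t+1),\,\omega_y(t+1)\big).$$
The *owner* of the pair is $x$ if $\omega_x(t+1)=0$, and $y$ otherwise. The key determines the node of the owner and whether it is the left or right endpoint.

Rank the pairs lexicographically by key. Break ties lexicographically by $(-\pi_x,\pi_y)$ if the owner is on the left, and by $(\pi_y,-\pi_x)$ otherwise.

**Lemma C.2.** *This is a Robinson ranking for $\pi$.*

*Proof.* Let $x\prec y\prec z$. If $\omega_y=\omega_z$, then $\{x,y\}$ and $\{x,z\}$ have the same key. Otherwise, let $j$ be the first index at which $\omega_y$ and $\omega_z$ differ, so that $\omega_y(j)<\omega_z(j)$. If the zero of $\omega_x$ occurs before index $j$, the keys are again equal. If it does not, they first differ in coordinate $2j$, where the key of $\{x,z\}$ is larger.

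When the keys are equal, both tie-breaking rules make $\{x,z\}$ larger. The comparison of $\{y,z\}$ with $\{x,z\}$ is the same, using coordinate $2j-1$. ∎

### C.3 A stronger oracle

When $\{x,y\}$ is queried, we reveal:

- **(A)** the first $\min(|\omega_x|,|\omega_y|)+1$ letters of $\omega_x$ and of $\omega_y$;
- **(B)** for each earlier partner $z$ of $y$, whether $\omega_x$ is less than, equal to, or greater than $\omega_z$, and likewise with $x$ and $y$ exchanged.

These answers determine the ranking of the queried pairs. Indeed, (A) and the labels give the keys and owners. Distinct owners of pairs with the same key share a node, so their labels order them. Pairs with the same key and the same owner are ordered by (B) and the labels. We may therefore give the algorithm this oracle.

Fix an item $x$, the random seed of the algorithm, and the nodes $\omega_{-x}$ of all other items. At any time, let $I_x$ be the set of values of $\omega_x$ that would have produced the answers seen so far. Let $\delta_x$ be the least depth of a node in $I_x$.

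**Lemma C.3.** *The set $I_x$ is contained in the subtree of one of its nodes, of depth $\delta_x$. Moreover,*
$$\mathbb P\big(|\omega_x|=h\ \big|\ \text{seed},\ \omega_{-x},\ \text{answers so far}\big)\le2^{\delta_x-h}.$$

*Proof.* View each answer as a function of $\omega_x$. For a query $\{x,y\}$, the level sets of (A) are the single nodes of depth at most $|\omega_y|$ and the subtrees rooted at depth $|\omega_y|+1$. A comparison (B) involving $x$ has at most three level sets, all intervals. All other answers are constant.

So $I_x$ is an interval, and it contains the deepest common ancestor of any two of its nodes. Its shallowest node is thus an ancestor of all the others.

The conditional law of $\omega_x$ is the prior restricted to $I_x$. This set contains a node of mass $4^{-\delta_x}/Z$, and at most $2^{h-\delta_x}$ leaves of mass $4^{-h}/Z$ each. The ratio of these masses is at most $2^{\delta_x-h}$. ∎

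### C.4 Deep partners are scarce

Put $g=\lceil2\log_2(h+1)\rceil$. Call a query $\{x,y\}$ *lucky for $x$* if $|\omega_y|\ge\delta_x+g$, where $\delta_x$ is evaluated just before the query.

**Lemma C.4.** *Some item $x$ satisfies*
$$\mathbb P\big(\text{some query is lucky for }x\ \big|\ |\omega_x|=h\big)\le\frac L{h+1}.$$

*Proof.* Consider the event that the $\tau$-th query is $\{x,y\}$ and is lucky for $x$. It is determined by the seed, $\omega_{-x}$ and the first $\tau-1$ answers. On this event, Lemma C.3 bounds the conditional probability of $|\omega_x|=h$ by $2^{|\omega_y|-g-h}$.

Sum over $\tau$ and over ordered pairs $(x,y)$. Since each $y$ occurs in at most $L$ queries,
$$\sum_x\mathbb P\big(|\omega_x|=h,\ \text{some query is lucky for }x\big)\le L\,2^{-g-h}\sum_y\mathbb E\,2^{|\omega_y|}=L(h+1)2^{-g}\cdot\frac{n2^{-h}}Z .$$
Each item is at a leaf with probability $2^{-h}/Z$, and $2^g\ge(h+1)^2$. The lemma follows by averaging over $x$. ∎

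### C.5 Conclusion

Fix the item $x$ of Lemma C.4, the seed and $\omega_{-x}$. As $\omega_x$ varies, the possible executions form a decision tree. In this tree, we reveal (A) first and then the comparisons (B) one at a time. Along an execution with no lucky query for $x$, only two kinds of steps can branch.

- *Answers (A) to queries $\{x,y\}$.* There are at most $L$ of these. Here $|\omega_y|+1\le\delta_x+g$, and $I_x$ lies in a subtree rooted at depth $\delta_x$. So at most $2^{g+1}$ level sets meet $I_x$.
- *Comparisons (B) involving $x$.* Each corresponds to a path $x,y,z$ in the query graph, so there are at most $L^2$ of them. Each has at most three outcomes.

A walk that descends the decision tree uniformly at random follows any given such execution with probability at least $1/\Gamma$, where
$$\Gamma=2^{(g+1)L}\,3^{L^2}\le n^{0.16\ln3+o(1)}\le n^{0.18}$$
for large $n$. Hence there are at most $\Gamma$ executions with no lucky query for $x$.

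Suppose that every node is occupied by an item other than $x$. Any two leaves are separated by an occupied node, so different leaves for $x$ give different orderings, even up to reversal. Each execution then succeeds for at most one leaf. Since $4^h\le n^{2/3}$, the supposition fails with probability at most
$$2^{h+1}\exp\big(-(n-1)4^{-h}/2\big)=o(1).$$

Given $|\omega_x|=h$, the node $\omega_x$ is uniform on the $2^h\ge n^{1/3}/2$ leaves, independently of the seed and of $\omega_{-x}$. Therefore
$$\mathbb P\big(\text{success}\ \big|\ |\omega_x|=h\big)\le o(1)+\frac L{h+1}+\frac{\Gamma}{2^h}=o(1),$$
uniformly over algorithms. So the success probability is $o(1)$ for some fixed $\omega$. Lemma C.2 and Lemma C.1, with $\varepsilon=1/n$, complete the proof. ∎

## D Proof of Theorem 4.4 (Restricted Algorithms)

### D.1 Upper bounds

Form a list of $\lfloor n/2\rfloor$ disjoint *anchor pairs*. For any two anchor pairs that are consecutive in this list, query all six pairs among their four items. The three-item test orders these items up to reversal. This orients all anchor pairs consistently, with load $O(1)$.

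An oriented pair $a\prec b$ can sort any group of items. Query each other member $z$ of the group with both $a$ and $b$. The three-item test tells whether $z$ lies before $a$, between $a$ and $b$, or after $b$. Within each of these classes, $M_{az}$ is strictly monotone in the position of $z$, in a known direction.

We always assign a group to the least used anchor pair. Suppose that groups have size at most $k$ and that each item belongs to at most $k'$ groups. The group sizes then sum to at most $nk'$, so the load is $O(k+k')$.

*Non-adaptive case.* Take a prime $q\in[\sqrt n,2\sqrt n]$ and identify the items with distinct points of $\mathbb F_q^2$. Use the lines as groups, so that $k=q$ and $k'=q+1$. Any two items share a line, and no query depends on an observation. The load is $O(\sqrt n)$.

*Deterministic case.* For $2\le k\le n$, there is a sorting network of depth $O(\ln n/\ln k)$ whose layers sort disjoint groups of at most $k$ inputs (Chvátal, 1992). Taking $k=\lceil\ln n/\ln\ln n\rceil$ gives $k'=O(\ln n/\ln\ln n)$.

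### D.2 Lower bounds

By Lemma C.1, we may consider ordinal algorithms. We use the Robinson ranking that orders the pairs $x\prec y$ lexicographically by $(-\pi_x,\pi_y)$.

*Non-adaptive case.* Draw $\pi$ uniformly and condition on the query graph, whose degrees are at most $L$. The last two items have a common partner with probability at most $L^2/(n-1)$. If they have none, exchanging them leaves the ranking of the queried pairs unchanged. The error probability is thus at least $\frac12\big(1-L^2/(n-1)\big)$, which forces $L=\Omega(\sqrt n)$.

*Deterministic case.* An adversary starts with all items *alive*, each of weight $1$. Items that it kills take the first positions of $\pi$, in order of death. It keeps any two alive items at distance at least three in the query graph.

Under this invariant, the left endpoint of each queried pair is dead. Among queried pairs with the same left endpoint, at most one contains an alive item. The answers therefore do not depend on the eventual order of the alive items.

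A new query $\{x,y\}$ violates the invariant for at most one pair of alive items:

- If $x$ and $y$ are both dead, there is no violation.
- If both are alive, the only violating pair is $\{x,y\}$.
- If only $x$ is alive, the only possible violating pair consists of $x$ and the unique alive partner of $y$.

Before answering, the adversary kills the member of the violating pair whose degree before the query is smaller. It breaks ties so that the survivor is an endpoint of the query. The survivor absorbs the weight of the victim. In every case, the survivor's degree after the query exceeds the victim's degree before it.

We claim that an alive item of degree $t$ has weight at most $(L^2+1)^t$. For $t=0$, it has no victims. For $t\ge1$, its victims lie within distance two, so there are at most $L^2$ of them. Each had degree at most $t-1$ just before the query that killed it. By induction on time, the weight is at most
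$$1+L^2(L^2+1)^{t-1}\le(L^2+1)^t.$$

If two items are alive at the end, they can take the last two positions in either order, and the algorithm fails on one of these orderings. A correct algorithm therefore leaves a single alive item, of weight $n$. Hence $n\le(L^2+1)^L$, which gives $L=\Omega(\ln n/\ln\ln n)$. ∎
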